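# A MINIMAX THEOREM OF DISCRIMINATION FOR DEPENDENT ATTRIBUTES AND THE PRICE OF NON-NORMALITY

Claude

*Autonomous unpublished manuscript*

**1.** Let a pattern $x=(x_1,\dots,x_n)$ consist of $n$ attributes, each a vector of any dimension, and let it come from one of $k$ populations with prior probabilities $\pi_i>0$. Of the $i$-th population we know only that its distribution belongs to the family $\mathcal F_i$ defined by

$$E(x_j\mid x_1,\dots,x_{j-1})=\mu_{ij},\qquad \operatorname{Cov}(x_j\mid x_1,\dots,x_{j-1})\le\Sigma_{ij}\quad\text{a.s.}\qquad(j=1,\dots,n),\tag{1.1}$$

where the vectors $\mu_{ij}$ and the positive definite matrices $\Sigma_{ij}$ are given. Independent attributes, and a random sample of size $n$, are special cases. A rule $\phi=(\phi_1,\dots,\phi_k)$ assigns $x$ to population $i$ with probability $\phi_i(x)$. Its error at $F=(F_1,\dots,F_k)\in\mathcal F=\prod_i\mathcal F_i$ is

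$$e(\phi,F)=\sum_i\pi_i\int(1-\phi_i)\,dF_i.\tag{1.2}$$

Isii and Taga [11] solved the minimax problem for $k=2$, $n=1$. With equal priors, a common covariance matrix and Mahalanobis distance $\Delta$, their value is $2/(4+\Delta^2)$. For large $\Delta$ this is far above the error $\Phi(-\Delta/2)$ for normal populations, $\Phi$ being the standard normal distribution function. We ask how much of this gap remains when the separation is spread over many attributes, as it is in pattern recognition.

For two populations with common covariance bounds, in the limit of individually weak attributes, we show that the minimax error is at most $1.272\ldots$ times the normal error. This holds for all priors and all separations, it is achieved by an explicit rule, and the constant is best possible. For any number of populations, under the same conditions, the factor is at most $2$. For two populations that are not far apart we also find the exact minimax error, for finite $n$ and unequal covariance matrices.

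**2.** We first record that the problem has a value.

**Lemma 1** *We have $\max_{F\in\mathcal F}\inf_\phi e(\phi,F)=\inf_\phi\sup_{F\in\mathcal F}e(\phi,F)$. Neither side changes if equality is required for the covariances in (1.1) and max is replaced by sup.*

Denote this value by $e^*$. Put

$$\Delta_j^2=\max_{h,i,l}\,(\mu_{hj}-\mu_{ij})'\Sigma_{lj}^{-1}(\mu_{hj}-\mu_{ij}),\qquad d_j=\frac{\Delta_j^2}{1+\Delta_j^2},\qquad \Delta^2=\sum_j\Delta_j^2,\qquad D^2=\sum_jd_j,$$

and assume $\Delta>0$. Note that $D/\Delta\to1$ as $\max_j\Delta_j\to0$. For $k=2$ put $\delta_j=\mu_{2j}-\mu_{1j}$ and, for $y=(y_1,\dots,y_n)$,

$$\rho_{ij}^2(y_j)=(y_j-\mu_{ij})'\Sigma_{ij}^{-1}(y_j-\mu_{ij}),\qquad\lambda_{ij}=\frac1{1+\rho_{ij}^2},\qquad\lambda_i(y)=\prod_j\lambda_{ij}(y_j).$$

**Theorem 1** *Let $k=2$.*

(i) *Suppose that $\Delta_j<1$ for $j\ge2$ and*

$$\sum_{j=2}^n\frac{\Delta_j^2(1+\Delta_j^2)^2}{1-\Delta_j^2}\le2.\tag{2.1}$$

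*Then*

$$e^*=\max_y\min\{\pi_1\lambda_1(y),\ \pi_2\lambda_2(y)\}.\tag{2.2}$$

*There is a least favourable pair under each member of which the attributes are independent and take at most two values each.*

(ii) *Without any such condition, $e^*=\pi_1$ if and only if $\pi_2/\pi_1\ge\prod_j(1+\delta_j'\Sigma_{2j}^{-1}\delta_j)$.*

For the comparison with normal theory put $\ell=\log(\pi_1/\pi_2)$ and, for $t>0$,

$$N(t)=\pi_1\Phi\Big(-\frac t2-\frac\ell t\Big)+\pi_2\Phi\Big(-\frac t2+\frac\ell t\Big),\qquad 
P(t)=\begin{cases}\sqrt{\pi_1\pi_2}\,\exp\Big(-\dfrac{t^2}4-\dfrac{\ell^2}{4t^2}\Big),&|\ell|\le t^2,\\[1mm] \min(\pi_1,\pi_2),&|\ell|>t^2.\end{cases}$$

Thus $N(t)$ is the Bayes error for two normal populations at Mahalanobis distance $t$. Finally let

$$\kappa=\max_{z\ge0}\frac{e^{-z^2}}{2\Phi(-z)}=1.272\ldots,$$

the maximum being attained at $z_0=0.612\ldots$.

**Theorem 2** *Let $k=2$ and $\Sigma_{1j}=\Sigma_{2j}$ for all $j$, and let $\phi^*$ be the rule constructed in Section 4.*

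(i) *If $D^2\le2$, then $P(\Delta)\le e^*\le\sup_Fe(\phi^*,F)\le P(D)$.*

(ii) *If $\Delta_j^2\le1/5$ for all $j$, then, for every value of $D$ and all priors,*

$$N(\Delta)\le e^*\le\sup_Fe(\phi^*,F)\le\kappa\,N(D).\tag{2.3}$$

*No rule achieves a constant smaller than $\kappa$ in all such problems, even if the attributes are independent and identically distributed with known laws.*

(iii) *Let $\pi_1=\pi_2$. Along any sequence of problems with $\max_j\Delta_j\to0$ and $\Delta\to t$, where $2<t^2<\infty$,*

$$\liminf e^*>P(t),\qquad\liminf e^*\ge1.138\,N(t).$$

*Consequently the number $2$ cannot be increased in (2.1) or in (i).*

The rule $\phi^*$ is monotone, and so it can be inverted to give confidence limits.

**Corollary** *Let $X_1,\dots,X_n$ be real variables with $E(X_j\mid X_1,\dots,X_{j-1})=\mu$ and conditional variances at most a known $\sigma^2>0$. For $z>0$ and $n\ge24z^2$ there is a randomized estimator $\hat\mu$, depending on $z$ and $\sigma$, such that*

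$$\Pr(\hat\mu-\mu>r)\le\kappa\Phi(-z),\qquad\Pr(\hat\mu-\mu<-r)\le\kappa\Phi(-z),\qquad r=\frac{\sigma z}{\sqrt{n-4z^2}}.$$

For instance, $z=2.07$ makes each tail probability less than $0.025$. By Theorem 2 (iii), no estimator does this with $r=2.01\,\sigma/\sqrt n$ when $n$ is large.

**Theorem 3** *Let $k$ be arbitrary. Suppose that $\Sigma_{ij}=\Sigma_j$ does not depend on $i$ and that $\Delta_j^2\le1/5$ for all $j$. Let $N$ be the Bayes error when the attributes are independent and normal with means $\mu_{ij}$ and covariance matrices $\Sigma_j$. Then*

$$N\le e^*\le N(2-N)\prod_j(1+2\Delta_j^4).\tag{2.4}$$

For a sample of size $n$ the product in (2.4) is at most $\exp(2\Delta^4/n)$, whatever the dimension and the number of populations.

When $n=1$, condition (2.1) is empty, and Theorem 1 gives the value found in [11] and, in the simplest case, by Chernoff [6]. For a single attribute, linear rules were studied further in [12], and lower bounds by a common atom in [8].

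For large $n$, earlier bounds under a variance condition alone are of exponential type. Catoni [4] obtains tails of $0.025$ with radius asymptotic to $2.72\,\sigma/\sqrt n$, against $1.96\,\sigma/\sqrt n$ for normal data. Van Parys and Zwart [18] find the optimal exponent and note that their bound holds for martingales; see [3] for exponents against adaptive choices from convex families. In the limit of weak attributes the bounds of [4] and [18] become $e^{-\Delta^2/8}$, which exceeds the normal error by an unbounded factor. Ramdas and Martinez-Taboada [14] reach the normal width asymptotically, with validity for martingales, by assuming a bound on a moment of order greater than two. Theorem 2 (iii) shows that two moments do not suffice for equal-tailed intervals of fixed length. A best constant of the same kind as $\kappa$ was found for weighted sums of random signs in [1].

Two questions are left open. When $\Delta^2>2$ and the priors are equal, we locate the limiting error only between $1.138$ and $1.273$ times the normal error. When $k\ge3$, we know only that the best limiting factor lies between $\kappa$ and $2$.

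**3.** This section contains the proofs of Lemma 1 and Theorem 1.

*Proof of Lemma 1.* Condition (1.1) says that

$$\int g\,b'(x_j-\mu_{ij})\,dF_i=0,\qquad\int g\,\{(b'(x_j-\mu_{ij}))^2-b'\Sigma_{ij}b\}\,dF_i\le0$$

for all vectors $b$ and all bounded continuous $g(x_1,\dots,x_{j-1})\ge0$. Hence $\mathcal F_i$ is convex. Its second moments are bounded, so it is tight and $x$ is uniformly integrable. The equations and inequalities therefore pass to weak limits, and $\mathcal F$ is weakly compact.

We use the minimax theorem for a function which is affine in each of two variables ranging over convex sets, and continuous in one which ranges over a compact set (see [17]). It gives $\max_F\inf_\phi e=\inf_\phi\max_Fe$ with $\phi$ restricted to continuous rules. For fixed $F$ these are dense among all rules in $L^1(\sum F_i)$, and the first assertion follows.

Now replace each conditional law $G$, with covariance $C\le\Sigma_{ij}$, by $(1-\varepsilon)G+\varepsilon G'$, where $G'$ is normal with mean $\mu_{ij}$ and covariance $C+(\Sigma_{ij}-C)/\varepsilon$. This makes the covariances exact and moves $F_i$ by at most $n\varepsilon$ in total variation. The second assertion follows. ∎

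The next lemma is an iterated form of the Chapman–Robbins inequality [5].

**Lemma 2** *Let $F\in\mathcal F_i$, and let $G$ be a probability measure with $sG\le F$, where $s>0$. Put $m_j=E_G(x_j\mid x_1,\dots,x_{j-1})$. Then $s\le E_G\lambda_i(m_1,\dots,m_n)$.*

*Proof.* Let $L_j\le1/s$ be the density of $G$ with respect to $F$ on the $\sigma$-field of $x_1,\dots,x_j$, with $L_0=1$. Condition on $x_1,\dots,x_{j-1}$ with $L_{j-1}>0$, and put $R=L_j/L_{j-1}$. Then $E_FR=1$ and $m_j-\mu_{ij}=E_F(R-1)(x_j-\mu_{ij})$.

Take the inner product with $\Sigma_{ij}^{-1}(m_j-\mu_{ij})$ and apply Schwarz's inequality. This gives $E_F(R-1)^2\ge\rho_{ij}^2(m_j)$, that is,

$$E_GR=E_FR^2\ge1/\lambda_{ij}(m_j).$$

Hence $L_j\prod_{l\le j}\lambda_{il}(m_l)$ is a bounded submartingale under $G$, and $1\le E_GL_n\lambda_i(m)\le E_G\lambda_i(m)/s$. ∎

*Proof of Theorem 1.* Fix $y$. Under population $i$ let the attributes be independent, with $x_j$ equal to $y_j$ with probability $\lambda_{ij}(y_j)$ and to $\mu_{ij}-(y_j-\mu_{ij})/\rho_{ij}^2$ otherwise. (If $y_j=\mu_{ij}$, then $x_j$ is constant.) The mean is $\mu_{ij}$, and the covariance is $(y_j-\mu_{ij})(y_j-\mu_{ij})'/\rho_{ij}^2\le\Sigma_{ij}$. Both populations have an atom at $y$, so that in all cases

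$$e^*\ge\min_i\pi_i\lambda_i(y).\tag{3.1}$$

Next let $F$ be least favourable. The largest measure below both $\pi_1F_1$ and $\pi_2F_2$ has mass $e^*$; write it as $e^*G$. Lemma 2 gives

$$e^*\le\pi_iE_G\lambda_i(m)\qquad(i=1,2),\tag{3.2}$$

with the same random point $m$ for both populations.

If $e^*=\pi_1$, then $G=F_1$ and $m_j=\mu_{1j}$, and (3.2) with $i=2$ is the inequality in (ii). The converse follows from (3.1) with $y_j=\mu_{1j}$, since always $e^*\le\pi_1$.

We turn to (i). The vector $m_1$ is not random. Regard

$$f_i(y_2,\dots,y_n)=-\log\{\pi_i\lambda_i(m_1,y_2,\dots,y_n)\}$$

as a function of the remaining attributes, and put

$$\psi(\tau)=\min_y\{\tau f_1+(1-\tau)f_2\}\qquad(0\le\tau\le1).$$

The curve of minimizers plays the part of the ridgeline of a mixture [15]. We shall show that

$$-\psi''(\tau)\le\frac1{\tau(1-\tau)}\qquad(0<\tau<1).\tag{3.3}$$

Let $\Omega_j$ be the compact convex set where $\rho_{1j}\le\rho_{1j}(\mu_{2j})$ and $\rho_{2j}\le\rho_{2j}(\mu_{1j})$. If $y_j\notin\Omega_j$, replacing it by one of the two means strictly lowers both $f_1$ and $f_2$. Hence all minimizers lie in $\prod\Omega_j$. On $\Omega_j$ we have $\rho_{ij}\le\Delta_j$, and the Hessian of $\log(1+\rho_{ij}^2)$ is at least

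$$2\gamma_j\Sigma_{ij}^{-1},\qquad\gamma_j=\frac{1-\Delta_j^2}{(1+\Delta_j^2)^2}>0.$$

So the minimizer $y(\tau)$ is unique, and it is smooth by the implicit function theorem. At $y(\tau)$ we have

$$\psi'=f_1-f_2,\qquad-\psi''=\sum_{j\ge2}g_j'H_j^{-1}g_j,$$

where $g_j$ is the gradient of $f_1-f_2$ and $H_j$ the Hessian of $\tau f_1+(1-\tau)f_2$, both with respect to $y_j$.

By stationarity the gradients of $f_1$ and $f_2$ are $(1-\tau)g_j$ and $-\tau g_j$. They also equal $2\lambda_{ij}\Sigma_{ij}^{-1}(y_j-\mu_{ij})$, so that

$$2\delta_j=\{(1-\tau)\lambda_{1j}^{-1}\Sigma_{1j}+\tau\lambda_{2j}^{-1}\Sigma_{2j}\}g_j.$$

Put $B_j=(1-\tau)\Sigma_{1j}+\tau\Sigma_{2j}$. Then $g_j'B_jg_j\le2g_j'\delta_j$. Schwarz's inequality and the convexity of matrix inversion give $g_j'B_jg_j\le4\delta_j'B_j^{-1}\delta_j\le4\Delta_j^2$. The same convexity gives

$$H_j^{-1}\le\frac1{2\gamma_j}\{\tau\Sigma_{1j}^{-1}+(1-\tau)\Sigma_{2j}^{-1}\}^{-1}\le\frac{B_j}{8\gamma_j\tau(1-\tau)}.$$

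Now (3.3) follows from (2.1).

Let $\tau_0$ maximize $\psi$ on $[0,1]$. Since $\psi'=f_1-f_2$, we have $\max(f_1,f_2)=\psi(\tau_0)$ at $y(\tau_0)$. In view of (3.1) it remains to prove $e^*\le e^{-\psi(\tau_0)}$. By (3.2) this follows from

$$\tau_0e^{-f_1(y)}+(1-\tau_0)e^{-f_2(y)}\le e^{-\psi(\tau_0)}\quad\text{for all }y.\tag{3.4}$$

This is clear if $\tau_0$ is $0$ or $1$. Otherwise put $K(\tau)=\tau\log\frac\tau{\tau_0}+(1-\tau)\log\frac{1-\tau}{1-\tau_0}$. By (3.3), $\psi+K$ is convex. Its derivative vanishes at $\tau_0$, so that $\psi+K\ge\psi(\tau_0)$. The negative logarithm of the left side of (3.4) equals

$$\min_\tau\{\tau f_1+(1-\tau)f_2+K(\tau)\}\ge\min_\tau(\psi+K)=\psi(\tau_0).$$

This proves (3.4), and the pair used for (3.1) at a maximizing $y$ is least favourable. ∎

**4.** We now construct $\phi^*$. Let $k=2$ and $\Sigma_{ij}=\Sigma_j$, and ignore attributes with $\Delta_j=0$. The rule uses only the linear discriminants

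$$\xi_j=\delta_j'\Sigma_j^{-1}(x_j-\mu_{1j})/\Delta_j.$$

Given the past, $\xi_j$ has variance at most $1$, and its mean is $0$ in population 1 and $\Delta_j$ in population 2. Put $D_j^2=\sum_{l>j}d_l$, and let $m\ge0$ be the least index with $D_m^2\le2$.

The rule updates a number $q_j\in[0,1]$, in one way for $j\le m$ and in another for $j>m$. It finally chooses population 2 with probability $q_n$. Throughout, $p$ stands for $1-q$, with the same affixes, and $E_i$ denotes expectation in population $i$.

*First stage* (omitted if $m=0$). Here we use the fact that two-point laws are least favourable for a quadratic criterion; compare [13] and [16]. Let $w_1,\dots,w_m$ be auxiliary variables, independent in each population. Let $w_j$ take the two values $\Delta_j/2\pm\sqrt{1+\Delta_j^2/4}$, with mean $0$ in population 1 and $\Delta_j$ in population 2. Its variance is then $1$ in both.

If population 2 has prior probability $q$, its posterior probability given $w_j$ is affine in $w_j$. It therefore equals the least squares predictor $A_j(q,w_j)$, where

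$$A_j(q,\xi)=\frac{q(1+p\Delta_j\xi)}{1+pq\Delta_j^2}.$$

Let $\bar A_j$ be $A_j$ truncated to $[0,1]$. It is nondecreasing in both arguments, since it equals $q$ for $q=0,1$ and otherwise

$$\frac{\bar A_j}{1-\bar A_j}=\frac{(1/p+\Delta_j\xi)_+}{(1/q+\Delta_j^2-\Delta_j\xi)_+}.$$

Let $Q_j(q)$ be the posterior probability of population 2 obtained from the prior $q$ and $w_{j+1},\dots,w_m$. Put

$$U_j(q)=E_1Q_j(q)^2,\qquad V_j(q)=E_2\{1-Q_j(q)\}^2.$$

The function $U_j$ increases strictly and continuously from $0$ to $1$. Start from $q_0=\pi_2$. Having observed $\xi_j$, form $Y=\bar A_j(Q_j(q_{j-1}),\xi_j)$ and define $q_j$ by

$$U_j(q_j)=E_1Y^2,$$

the expectation being taken over the $w$'s only.

Then $V_j(q_j)\le E_2(1-Y)^2$. Indeed, $Q_j(q_j)$ minimizes $p_jE_1Y^2+q_jE_2(1-Y)^2$ over all functions $Y$ of $w_{j+1},\dots,w_m$. This proves the claim if $q_j>0$, and if $q_j=0$ then $Y=0$.

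Removing the truncation can only increase $Y^2$ and $(1-Y)^2$, and makes them convex quadratics in $\xi_j$. Their conditional expectations are therefore at most those obtained with $w_j$ in place of $\xi_j$. Since $A_j(Q_j(q),w_j)=Q_{j-1}(q)$, it follows that $U_j(q_j)$ is a supermartingale under every $F_1\in\mathcal F_1$, and $V_j(q_j)$ under every $F_2\in\mathcal F_2$. Thus

$$E_1q_m^2\le U_0(\pi_2),\qquad E_2p_m^2\le V_0(\pi_2).\tag{4.1}$$

*Second stage.* For $t\ge0$ put

$$\alpha_t(q)=qe^{-p^2t^2},\qquad\beta_t(q)=pe^{-q^2t^2}.$$

The ratio $\alpha_t/\beta_t$ increases strictly from $0$ to $\infty$. For $0<q<1$ and $0\le v\le\infty$, let $\Gamma_t(q,v)$ be the point at which this ratio is $v^2$ times its value at $q$.

**Lemma 3** *Let $t^2\le2$, $0<q<1$, $a\ge0$, $b\ge0$ and $qa+pb\ge1$. Then $\tilde q=\Gamma_t(q,a/b)$ satisfies $\alpha_t(\tilde q)\le a^2\alpha_t(q)$ and $\beta_t(\tilde q)\le b^2\beta_t(q)$.*

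*Proof.* By definition $(\alpha_t(\tilde q),\beta_t(\tilde q))=c^2(a^2\alpha_t(q),b^2\beta_t(q))$ for some $c>0$. Hence

$$c\le c(qa+pb)=\sqrt{q\tilde q}\,e^{(p^2-\tilde p^2)t^2/2}+\sqrt{p\tilde p}\,e^{(q^2-\tilde q^2)t^2/2}.$$

Put $s=\tilde q-q$. By Schwarz's inequality and Hoeffding's inequality $qe^{pv}+pe^{-qv}\le e^{v^2/8}$ (see [9]),

$$c^2\le e^{-s^2t^2}\big(qe^{2pst^2}+pe^{-2qst^2}\big)\le e^{-s^2t^2(1-t^2/2)}\le1.\qquad∎$$

For $j>m$ write $q=q_{j-1}$. If $q$ is $0$ or $1$, put $q_j=q$. Otherwise put

$$u=\frac{\Delta_j(\xi_j-p\Delta_j)}{1+\Delta_j^2},\qquad a=(1+pu)_+,\qquad b=(1-qu)_+,\qquad q_j=\Gamma_{D_j}(q,a/b).$$

Clearly $qa+pb\ge1$. Given the past, $E_1u=-pd_j$, $E_2u=qd_j$ and $E_iu^2\le d_j$. Hence

$$E_1a^2\le1-p^2d_j\le e^{-p^2d_j},\qquad E_2b^2\le1-q^2d_j\le e^{-q^2d_j}.$$

By Lemma 3, $\alpha_{D_j}(q_j)$ is a supermartingale in population 1 and $\beta_{D_j}(q_j)$ in population 2. Their final values $q_n$ and $p_n$ are the conditional probabilities of error.

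It remains to say where the second stage starts. Let $\tau=\tau(t)$ be the point of $[0,1]$ nearest to $\frac12+\ell/(2t^2)$. Direct substitution gives

$$P(t)=\min\{\pi_1e^{-\tau^2t^2},\ \pi_2e^{-(1-\tau)^2t^2}\}=\pi_1\alpha_t(1-\tau)+\pi_2\beta_t(1-\tau).\tag{4.2}$$

If $m=0$, start from $q_0=1-\tau(D)$. Then

$$\sup_Fe(\phi^*,F)\le P(D).\tag{4.3}$$

If $m\ge1$, start from $\Gamma_{D_m}(\frac12,q_m/p_m)$ in place of $q_m$. Apply Lemma 3 with $a=2q_m$ and $b=2p_m$, and then (4.1). The two error probabilities are at most

$$2e^{-D_m^2/4}\,U_0(\pi_2)\qquad\text{and}\qquad2e^{-D_m^2/4}\,V_0(\pi_2).\tag{4.4}$$

Finally, $q_n$ is a nondecreasing function of each $\xi_j$. In the first stage the update is monotone because $\bar A_j$, $Q_j$ and $U_j$ are. In the second stage $u$ increases with $q$ and $\xi_j$. The ratio $a/b$ equals $(1+u/(1-qu))_+$ for $qu<1$ and $\infty$ otherwise, so it is nondecreasing in $q$ and $u$. Also $\Gamma_t$ is nondecreasing in both arguments.

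**5.** To compare (4.3) and (4.4) with the normal error we need two inequalities. We write $N(t;p,q)$ when the priors are $p$ and $q$.

**Lemma 4** (i) *If $0<t^2\le2$, then $P(t)/N(t)$ is a nonincreasing function of $|\ell|$. In particular $P(t)\le\kappa N(t)$.*

(ii) *For all $t>0$, $N(t;p,q)\ge c\,pq$, where $c=\min\{4\Phi(-t/2),1\}$.*

*Proof.* (i) Put $z=t/2$ and $s=\ell/t$. Let $X$ have density proportional to $e^{-z|x|-x^2/2}$. Writing the two normal tails in $N(t)$ as integrals, we find for $|\ell|\le t^2$

$$\frac{N(t)}{P(t)}=2\Phi(-z)e^{z^2}\cdot e^{-s^2/4}\,Ee^{sX}.\tag{5.1}$$

Since $e^{-z|x|}$ is a mixture of functions $e^{-hx^2}$, the law of $X$ is a mixture of centred normal laws. Thus $\log Ee^{sX}$ is convex in $s^2$, with initial slope $EX^2/2$. It suffices to show that $EX^2\ge\frac12$.

Let $I_r=\int_0^\infty x^re^{-zx-x^2/2}dx$. Integration by parts gives $I_1=1-zI_0$ and $I_2=(1+z^2)I_0-z$. The inequality $I_1^2\le I_0I_2$ then yields Birnbaum's bound $1/I_0\le(z+\sqrt{z^2+4})/2$ (see [2]). Therefore

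$$EX^2=1+z^2-\frac z{I_0}\ge1+\frac{z^2-z\sqrt{z^2+4}}2\ge\frac12,$$

the last step being equivalent to $z^2\le\frac12$.

For $|\ell|\ge t^2$ we have $N/P=\int\min(e^{|\ell|}g_1,g_2)$, where $g_1,g_2$ are the two normal densities. This also increases with $|\ell|$. At $\ell=0$, (5.1) is at least $1/\kappa$.

(ii) By symmetry take $p\le\frac12$, and put $h(p)=N(t;p,1-p)-cp(1-p)$. Then

$$h(0)=0,\qquad h'(0)=1-c\ge0,\qquad h(\tfrac12)\ge0,\qquad h'(\tfrac12)=0.$$

With $\ell=\log(p/q)$, differentiation shows that $2c-h''$ is a positive constant times $\cosh^3(\ell/2)\,e^{-\ell^2/(2t^2)}$. This is unimodal in $|\ell|$, because its logarithmic derivative is concave on $[0,\infty)$ and vanishes at $0$. Hence the set where $h''<0$ is an interval, possibly empty.

To the left and to the right of this interval $h$ is convex, and the boundary conditions make it nonnegative. On the interval $h$ is concave with nonnegative end values. ∎

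*Proof of Theorem 2.* Take $y_j=\mu_{1j}+\tau\delta_j$ with $\tau=\tau(\Delta)$. Then $\lambda_1(y)\ge e^{-\tau^2\Delta^2}$ and $\lambda_2(y)\ge e^{-(1-\tau)^2\Delta^2}$. By (3.1) and (4.2),

$$e^*\ge P(\Delta)\tag{5.2}$$

for every $\Delta$. Together with (4.3) this proves (i).

(ii) Normal populations belong to $\mathcal F$, so $e^*\ge N(\Delta)$. If $m=0$, the upper bound follows from (4.3) and Lemma 4 (i).

Let $m\ge1$. By (4.4) the error is at most $2e^{-D_m^2/4}R$, where

$$R=\pi_1U_0(\pi_2)+\pi_2V_0(\pi_2)$$

is the least mean square error in predicting the indicator of population 2 from $w_1,\dots,w_m$.

Replace the $w_j$, one at a time, by independent normal variables with variance $1$ and means $0$ and $\sqrt{d_j}$. We claim that $R$ does not decrease. Condition on the other variables, and let $p,q$ be the resulting posterior probabilities. The variable $w_j$ leaves the mean square error $pq/(1+pq\Delta_j^2)$. The normal variable, with densities $g_1,g_2$, leaves $pqJ$, where $J=\int g_1g_2/(pg_1+qg_2)$. By Schwarz's inequality,

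$$\frac1J\le\int(qg_1+pg_2)^2\Big(\frac p{g_2}+\frac q{g_1}\Big)=1+pq(e^{d_j}-1)\le1+pq\Delta_j^2,$$

which proves the claim.

Let $\hat p,\hat q$ be the posterior probabilities given all $m$ normal variables. By Lemma 4 (ii) with $t=D_m$,

$$R\le E\hat p\hat q\le c^{-1}EN(D_m;\hat p,\hat q)=c^{-1}N(D).$$

The equality holds because squared Mahalanobis distances add over independent normal observations. The error of $\phi^*$ is therefore at most

$$\max\Big\{\frac{e^{-D_m^2/4}}{2\Phi(-D_m/2)},\ 2e^{-D_m^2/4}\Big\}\,N(D).$$

The first term is at most $\kappa$. Since $D_m^2>2-d_m\ge11/6$, the second is less than $2e^{-11/24}<1.265$, whereas $\kappa\ge e^{-0.36}/(2\Phi(-0.6))>1.27$. This proves (2.3).

For sharpness take equal priors and $n$ identical attributes with $\Delta=2z_0$. The independent, identically distributed pair used for (5.2) has Bayes error at least $P(\Delta)=\kappa N(\Delta)$, and $D\to\Delta$ as $n\to\infty$.

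(iii) Choose $r$ so that $\sum_{j>r}\Delta_j^2\to2$. Let $x_1,\dots,x_r$ be independent and normal. Given these, let the other attributes have the two-point laws used for (5.2), with the posterior probabilities in place of the priors. This pair belongs to $\mathcal F$.

Write $P(\sqrt2)=\sqrt{\pi_1\pi_2}\,W_P(\ell)$ and $N(\sqrt2)=\sqrt{\pi_1\pi_2}\,W_N(\ell)$ for general priors, and put $s^2=t^2-2$. If $g_1,g_2$ are normal densities at distance $s$, then $\sqrt{g_1g_2}$ is $e^{-s^2/8}$ times a probability density under which $\log(g_1/g_2)$ is normal with mean $0$ and variance $s^2$. Hence, with $Z$ standard normal,

$$\liminf e^*\ge\tfrac12e^{-s^2/8}EW_P(sZ),\qquad N(t)=\tfrac12e^{-s^2/8}EW_N(sZ).\tag{5.3}$$

We have $W_P(\ell)\ge e^{-1/2-\ell^2/8}$ for all $\ell$. By the strict form of Jensen's inequality, the first bound in (5.3) exceeds $\frac12e^{-1/2-s^2/4}=P(t)$.

By Lemma 4 (i), $W_P/W_N$ is nonincreasing in $|\ell|$, and so is the density of $sZ$. Two such functions are nonnegatively correlated under the probability measure proportional to $W_N\,d\ell$. Therefore

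$$\frac{EW_P(sZ)}{EW_N(sZ)}\ge\frac{\int W_P\,d\ell}{\int W_N\,d\ell}.$$

Now $W_N(\ell)=\int\min(e^{\ell/2}g_1,e^{-\ell/2}g_2)$ with $g_1,g_2$ at distance $\sqrt2$, so that $\int W_N\,d\ell=4\int\sqrt{g_1g_2}=4e^{-1/4}$. The ratio on the right is thus

$$e^{-1/4}\int_0^1e^{-x^2/2}dx+e^{-3/4}=1.1387\ldots.$$

Lastly, $\lambda_{1j}\lambda_{2j}\le(1+\Delta_j^2/2)^{-1}$. So the right side of (2.2) is at most $\frac12\prod_j(1+\Delta_j^2/2)^{-1/2}$, which tends to $P(t)$. Hence both (2.2) and the bound $e^*\le P(D)$ eventually fail along the sequence. ∎

*Proof of the Corollary.* We invert a monotone family of tests, as in Huber [10]. For real $\theta$ apply $\phi^*$, with equal priors, to the means $\theta-r$ and $\theta+r$, and call the final state $q_n(\theta)$. Here $\Delta_j=2r/\sigma$, so that $\Delta_j^2\le1/5$ and $D=2z$. By symmetry the bounds obtained in Section 4 for the two error probabilities are equal. Each error probability is therefore at most $\kappa\Phi(-z)$.

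The function $q_n(\theta)$ is nonincreasing. It equals $1$ for large negative $\theta$ and $0$ for large positive $\theta$, since the first update then reaches a state which is never left. Let $\omega$ be an independent uniform variable on $(0,1)$, and put $\hat\mu=\sup\{\theta:q_n(\theta)>\omega\}$. Then

$$\Pr(\hat\mu>\mu+r)\le Eq_n(\mu+r),\qquad\Pr(\hat\mu<\mu-r)\le E\{1-q_n(\mu-r)\},$$

and the right sides are error probabilities of the two kinds. ∎

**6.** For several populations we again pass through a quadratic criterion. The attributes are replaced by normal ones in the manner of Lindeberg, and the return to the error probability uses the inequalities of Cover and Hart [7].

*Proof of Theorem 3.* Fix $F\in\mathcal F$. Let $I$ be the random index of the population, and let $c$ be the $I$-th unit vector of $R^k$. Given $I$, let $z_1,\dots,z_n$ be normal with means $\mu_{Ij}$ and covariance matrices $\Sigma_j$, independent of each other and of $x$. Let $R_j$ be the least mean square error in predicting $c$ from $x_1,\dots,x_j,z_{j+1},\dots,z_n$. We show that

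$$R_j\le(1+2\Delta_j^4)R_{j-1}.\tag{6.1}$$

Condition on $x_1,\dots,x_{j-1},z_{j+1},\dots,z_n$, and let $p_i$ be the resulting probability that $I=i$. Given also $I$, the vector $x_j$ still satisfies (1.1). After an affine change of coordinates we may assume that $\Sigma_j$ is the identity and that the means, now written $\mu_i$, satisfy $\sum p_i\mu_i=0$. Centre $c$ likewise, and call its values $c_i$. Put

$$v=\sum p_i|c_i|^2,\qquad s=\sum p_i|\mu_i|^2,\qquad C=\sum p_ic_i\mu_i',\qquad a=\operatorname{tr}CC'.$$

Then $|\mu_i|\le\Delta_j$,  $s\le\Delta_j^2/2$ and $a\le sv$.

Since $Ex_jx_j'$ is at most $1+s$ times the identity, the predictor $Cx_j/(1+s)$ has mean square error at most $v-a/(1+s)$.

For $z_j$, let $L_i(z)=\exp(\mu_i'z-|\mu_i|^2/2)$ be the densities with respect to the standard normal law $\nu$. Jensen's inequality gives $\sum p_iL_i\ge e^{-s/2}$. The least mean square error from $z_j$ is $v-b$, where

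$$b=\int\frac{|\sum p_ic_iL_i|^2}{\sum p_iL_i}\,d\nu\le e^{s/2}\sum_{h,i}p_hp_i\,c_h'c_i\,e^{\mu_h'\mu_i}\le e^{s/2}\big\{a+(e^{\Delta_j^2}-1-\Delta_j^2)v\big\}.$$

As $\Delta_j^2\le1/5$, this gives $b\le(1+0.52s)a+0.57\Delta_j^4v$. Consequently $b\le v/2$, and

$$b-\frac a{1+s}\le1.52s^2v+0.57\Delta_j^4v\le\Delta_j^4v\le2\Delta_j^4(v-b).$$

Averaging over the conditioning variables, we obtain (6.1).

For any observation with posterior probabilities $\hat p_i$, the least mean square error is $E(1-\sum\hat p_i^2)$ and the Bayes error is $E(1-\max\hat p_i)$. Now

$$(\max\hat p_i)^2\le\sum\hat p_i^2\le\max\hat p_i.$$

The second inequality shows that $\inf_\phi e(\phi,F)\le R_n$. The first, with Jensen's inequality, shows that $R_0\le1-(1-N)^2$. Together with (6.1) and Lemma 1 this gives the upper bound in (2.4). The lower bound holds because the normal populations belong to $\mathcal F$. ∎

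## References

[1] Bentkus, V. and Dzindzalieva, D. (2015), "A tight Gaussian bound for weighted sums of Rademacher random variables," *Bernoulli*, 21, 1231-1237.

[2] Birnbaum, Z. W. (1942), "An inequality for Mill's ratio," *Ann. Math. Statist.*, 13, 245-246.

[3] Brandão, F. G. S. L., Harrow, A. W., Lee, J. R. and Peres, Y. (2020), "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inform. Theory*, 66, 5037-5054.

[4] Catoni, O. (2012), "Challenging the empirical mean and empirical variance: a deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 1148-1185.

[5] Chapman, D. G. and Robbins, H. (1951), "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, 22, 581-586.

[6] Chernoff, H. (1971), "A bound on the classification error for discriminating between populations with specified means and variances," *Studi di probabilità, statistica e ricerca operativa in onore di Giuseppe Pompilj.*

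[7] Cover, T. M. and Hart, P. E. (1967), "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, 13, 21-27.

[8] Frigyik, B. A. and Gupta, M. R. (2012), "Bounds on the Bayes error given moments," *IEEE Trans. Inform. Theory*, 58, 3606-3612.

[9] Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 58, 13-30.

[10] Huber, P. J. (1968), "Robust confidence limits," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 10, 269-278.

[11] Isii, K. and Taga, Y., "Mathematical programming approach to a minimax theorem of statistical discrimination applicable to pattern recognition."

[12] Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C. and Jordan, M. I. (2002), "A robust minimax approach to classification," *J. Mach. Learn. Res.*, 3, 555-582.

[13] Nishiyama, T. and Sason, I. (2020), "On relations between the relative entropy and χ²-divergence, generalizations and applications," arXiv:2004.11197.

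[14] Ramdas, A. and Martinez-Taboada, D. (2026), "Gaussian-efficient nonasymptotic confidence sets for unbounded means," arXiv:2610.42058.

[15] Ray, S. and Lindsay, B. G. (2005), "The topography of multivariate normal mixtures," *Ann. Statist.*, 33, 2042-2065.

[16] Roozbehani, H. and Polyanskiy, Y. (2019), "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263.

[17] Sion, M. (1958), "On general minimax theorems," *Pacific J. Math.*, 8, 171-176.

[18] van Parys, B. P. G. and Zwart, B. (2026), "Optimal estimators for heavy-tailed mean estimation via convex analysis," arXiv:2606.27899.
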